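# Computing Stabilizing Feedback Gains with a Nearly Optimal Number of Cost Evaluations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Policy gradient methods can stabilize an unknown linear system by solving a sequence of discounted linear quadratic regulator (LQR) problems. The available guarantees are polynomial in the optimal cost $J^\star$, which itself grows at least linearly with the number of states. We give a method that stabilizes a system with $n$ states and $m$ inputs using $O(mn\log^2(2m))$ simulations in total. The hidden factor is polynomial in spectral norms of the problem data and of the Riccati solution, and it does not depend on $m$ or $n$. Each simulation starts from a fresh random state, applies a constant gain, and returns one cost value with $O(\log n)$ bits. The numbers of discount updates and of policy updates are dimension free. We also show that finding a stabilizing gain of bounded norm requires of the order of $mn$ bits, so the dependence on the dimensions is optimal up to logarithmic factors. The main idea is to correlate the gain perturbation with the initial state. The resulting search direction is a biased estimate of the gradient, but to first order it decreases the cost from every initial state at once.**

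***Index Terms*—Data-driven control, linear quadratic regulator, model-free control, random search method, sample complexity, stabilization.**

## I. Introduction

Model-free reinforcement learning adjusts a controller from observed costs, without estimating the dynamics. For the LQR problem, policy gradient methods of this kind converge to the optimal gain [2]–[4], provided that they start from a stabilizing one. That requirement can be removed by discounting the cost and then withdrawing the discount gradually [1], [5]–[8].

For continuous-time systems, Ozaslan, Mohammadi, and Jovanović [1, Th. 1] bound the number of discount updates by a multiple of $(J^\star)^3$. Each update calls a policy gradient routine, whose simulations are not included in this count. In discrete time, Perdomo, Umenberger, and Simchowitz [7] obtain a bound of order $(J^\star)^4$, and Zhao, Fu, and You [8] obtain one that is linear in $J^\star$. Extensions to output feedback [10] and to multiplicative noise [11] are also available.

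To our knowledge, [8] has the best total count of simulations among policy gradient methods that measure only costs. It uses two simulations per initial state, and the count grows as $mn^2$ even if $J^\star$ is treated as a constant; see the discussion in [9]. However, $J^\star$ is at least of order $n$, so these bounds hide further powers of the dimension. Toso, Ye, and Anderson [9] reduce the count when there are few unstable modes, but they first learn the unstable subspace from state measurements.

In this letter, we determine the dependence on $m$ and $n$ up to logarithmic factors. We replace $J^\star$, the trace of the Riccati solution, by a bound on the spectral norm of that solution. We then show that about $mn$ simulations suffice for the whole procedure, and that about $mn$ are necessary. The upper bound holds in the one-point setting, where no initial state is used twice, and in both continuous and discrete time.

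The outer loop and its Lyapunov argument come from [1], [7], [8]. What is new is the search direction and its analysis in the spectral norm. Perturbing the input instead of the policy parameters is known to reduce variance [12], and it has been used for LQR when the state is observed along the trajectory [13]. Our perturbation imitates this effect with a constant gain, through the identity behind randomized trace estimation [16]. Descent of the entire cost matrix is a known property of policy iteration and of the natural gradient [14], [15]. We prove that our direction shares it.

Section II states the problem and Section III describes the algorithm. Section IV contains the guarantees and Section V gives the lower bound. Section VI concludes, and the appendices contain the technical proofs.

*Notation:* The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $e_i$ is the $i$th coordinate vector of $\mathbb R^m$. The projection of a scalar onto $[-\beta,\beta]$ is $\mathrm{clip}_\beta$.

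## II. Problem Formulation

Consider the system

$$\dot x=Ax+Bu,\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m,\quad m\le n, \tag{1}$$

where $(A,B)$ is unknown and stabilizable. A simulation with the feedback $u=-Kx$, initial state $x_0$, relaxation parameter $\alpha\ge0$, and duration $\tau$ returns the number

$$J^\tau_{\alpha,x_0}(K):=\int_0^\tau e^{-2\alpha t}\big(x^TQx+u^TRu\big)\,dt, \tag{2}$$

where $Q,R\succ0$. Nothing else about the trajectory is recorded.

*Assumption 1:* The initial states are independent $\mathcal N(0,\Omega)$ vectors with known $\Omega\succ0$. Each is revealed before the gain for its simulation is chosen.

In [1], the initial distribution is an input of the algorithm and has bounded support. Our results also apply to the uniform distribution on a sphere. Indeed, multiplying such a state by an independent random radius makes it Gaussian, and (2) scales by the square of that factor.

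We choose state coordinates so that $\Omega=I$, the unit of cost so that the least eigenvalue of $Q$ is one, and input coordinates so that $R=I$. Given upper bounds on $\|A\|$ and $\|B\|$, we choose the unit of time so that $\|A\|,\|B\|\le1$ and the initial relaxation parameter satisfies $\alpha_0\le2$.

Let $\mathcal S_\alpha$ be the set of gains for which $F:=A-\alpha I-BK$ is Hurwitz. For $K\in\mathcal S_\alpha$ we have $J^\infty_{\alpha,x_0}(K)=x_0^TPx_0$, where $P=P_\alpha(K)$ solves

$$F^TP+PF+Q+K^TK=0. \tag{3}$$

We associate with $(\alpha,K)$ the matrix and the operator

$$E:=K-B^TP,\qquad \mathcal R(S):=\int_0^\infty e^{F^Tt}Se^{Ft}dt.$$

By standard LQR theory, the optimal gain $K^\star_\alpha$ has $E=0$, and its cost matrix satisfies $P^\star_\alpha\preceq P_\alpha(K)$ for all $K\in\mathcal S_\alpha$. Moreover, $P^\star_\alpha\preceq P^\star:=P^\star_0$. The optimal cost is $J^\star=\mathrm{tr}\,P^\star$.

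*Assumption 2:* We are given $p\ge1$, $\alpha_0\in(0,2]$, and $K_0\in\mathcal S_{\alpha_0}$ such that $\|P^\star\|\le p$ and $\|P_{\alpha_0}(K_0)\|\le2p$.

The pair $(\alpha_0,K_0)=(2,0)$ is admissible for any $p\ge\max\{\|P^\star\|,\|Q\|\}$, because then $\|e^{Ft}\|\le e^{-t}$. The initialization required in [1, Th. 1] is admissible with $p=\max\{1,J^\star\}$.

We work with sublevel sets of the spectral norm,

$$\mathcal S_\alpha(a):=\{K\in\mathcal S_\alpha:\ \|P_\alpha(K)\|\le a\}.$$

*Lemma 1:* Let $\alpha\in[0,2]$, $a\ge3$, and $K\in\mathcal S_\alpha(a)$. Then:

(i) $\|K\|\le2a+3$, $\|F\|\le4a$, and $\|E\|\le4a$.

(ii) $\|e^{Ft}\|^2\le8a^2e^{-t/a}$, and the eigenvalues of $F$ have real parts at most $-1/(2a)$.

(iii) $\|\mathcal R(S)\|\le a\|S\|$ for symmetric $S$.

(iv) $0\le x_0^TPx_0-J^\tau_{\alpha,x_0}(K)\le ae^{-\tau/a}\|x_0\|^2$.

*Proof:* Equation (3) gives $\|K\|^2\le2a\|F\|\le2a(3+\|K\|)$, which implies (i). Evaluating (3) at an eigenvector of $P$ gives $P\succeq I/(8a)$. Along $\dot x=Fx$, the derivative of $x^TPx$ is at most $-\|x\|^2\le-x^TPx/a$. These two facts yield (ii) and (iv). Finally, $\mathcal R$ preserves the semidefinite order and $\mathcal R(I)\preceq P$, which proves (iii). ∎

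## III. Algorithm

As in [1], we alternate between lowering $\alpha$ and improving $K$. Because we control $\|P\|$ rather than $\mathrm{tr}\,P$, the decrement of $\alpha$ can be fixed and independent of the dimension.

*Lemma 2:* If $K\in\mathcal S_\alpha(2p)$ and $0\le\tilde\alpha\le1/(10p)$, then $K\in\mathcal S_{\alpha-\tilde\alpha}(4p)$.

*Proof:* Since $2\tilde\alpha P\preceq I/2$, equation (3) gives

$$(F+\tilde\alpha I)^TP+P(F+\tilde\alpha I)\preceq-(Q+K^TK)/2.$$

Hence $F+\tilde\alpha I$ is Hurwitz and $P_{\alpha-\tilde\alpha}(K)\preceq2P$. ∎

It remains to bring $K$ back to the level $2p$ with few simulations. A *probe of input $i$* at $(\alpha,K)$ consists of three steps.

1) Observe $x_0$, draw an independent $g\sim\mathcal N(0,I)$, and set
$$v:=(x_0+g)/\sqrt2,\qquad w:=(x_0-g)/\sqrt2.$$
Then $v$ and $w$ are independent standard Gaussian vectors, and $x_0=(v+w)/\sqrt2$.

2) Simulate (1) from $x_0$ with the gain $K+he_iv^T/\|v\|$, where $h>0$ is the smoothing constant.

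3) Round the cost (2) down to a multiple of $h^2$ and cap it at $n^2/h^2$. Return the result $\bar J$ together with $w$.

For each input we perform $N$ pairs of independent probes, with outputs $(\bar J_{ik},w_{ik})$ and $(\bar J'_{ik},w'_{ik})$. The second probe of a pair serves as a baseline. The search direction is

$$G:=\frac1{h\chi N}\sum_{i=1}^m\sum_{k=1}^N\mathrm{clip}_\beta\big(\bar J_{ik}-\bar J'_{ik}\big)\,e_iw_{ik}^T, \tag{4}$$

where $\chi:=\mathbb E\|v\|\ge\sqrt n/2$. The gain is perturbed along $v$, but it is updated along $w$.

The motivation is as follows. A unit vector independent of $x_0$ has an inner product of order one with $x_0$. For $v/\|v\|$, this inner product is of order $\sqrt n$. A gain perturbation of a given size therefore injects a much stronger input signal. The signal has an unknown shape, proportional on average to $\mathrm{tr}\,e^{Ft}$. Lemma 4 shows that the bias caused by this shape is harmless.

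---

**Algorithm 1** Stabilization with State-Correlated Probes

**Input:** $p,\alpha_0,K_0$, step size $\eta$, number of updates $T$, and probe parameters $h,\tau,\beta,N$.

1: Set $\alpha\leftarrow\alpha_0$ and $K\leftarrow K_0$.

2: **while** $\alpha>0$ **do**

3: $\quad$ Set $\alpha\leftarrow\max\{0,\ \alpha-1/(10p)\}$.

4: $\quad$ Repeat $T$ times: compute $G$ from (4) and set $K\leftarrow K-\eta G$.

5: **end while**

**Output:** $K$.

---

## IV. Theoretical Guarantees

### A. Main Result

*Theorem 1:* There is an absolute constant $c$ with the following property. Let Assumptions 1 and 2 hold, let $\epsilon,\zeta\in(0,1)$, and put $b:=5p$ and $\ell:=\lceil10\alpha_0p\rceil$. Run Algorithm 1 with

$$\eta=b^{-c},\qquad h=\epsilon\eta^2,\qquad T=\lceil\eta^{-2}\log(b/\epsilon)\rceil,\qquad \tau=\lceil2b\log(n/h^2)\rceil,$$

$$\beta=\frac{\sqrt n\,\log(2m)}h,\qquad N=\Big\lceil h^{-6}\log^2(2m)\big(n+\log(\ell T/\zeta)\big)\Big\rceil.$$

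The algorithm stops after $\ell$ iterations. With probability at least $1-\zeta$, its output stabilizes (1) and satisfies

$$P_0(K)\preceq P^\star+\epsilon I. \tag{5}$$

The total number of simulations is

$$2mN\ell T\ \le\ (b/\epsilon)^{O(1)}\,m\big(n+\log(1/\zeta)\big)\log^2(2m), \tag{6}$$

and only $O(\log(nb/\epsilon))$ bits of each cost value are used.

*Proof:* See Section IV-C. ∎

*Remark 1:* Evaluating the Riccati equation at an eigenvector of $P^\star$ shows that each eigenvalue $\lambda$ satisfies $1\le2\lambda+\lambda^2$. Hence $P^\star\succeq0.4I$ and $J^\star\ge\max\{\|P^\star\|,0.4n\}$. In our units, the iteration bound of [1, Th. 1] is at least $1024(\alpha_0J^\star)^3$, so it grows at least as $n^3$. Theorem 1 replaces it by $\lceil10\alpha_0p\rceil$ and also counts every simulation in the inner loop. For $\epsilon=0.4$, inequality (5) bounds the cost by twice the optimal one from *every* initial state, whereas [1] guarantees this on average.

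*Remark 2:* For fixed $p$, $\epsilon$, and $m$, Algorithm 1 uses $O(n)$ scalar measurements and fails with probability at most $e^{-n}$. This is far fewer measurements than the $n^2$ unknown entries of $A$.

The same result holds in the discrete-time setting of [7], [8]. There the system is $x_{t+1}=Ax_t+Bu_t$, the integral in (2) is a sum over $0\le t<\tau$, and time is not rescaled.

*Corollary 1:* Theorem 1 holds in discrete time for any $p\ge\max\{1,\|A\|,\|B\|,\|P^\star\|\}$, with $\alpha_0=\log(2p)$ and $K_0=0$.

*Proof:* See Appendix D. ∎

### B. Technical Lemmas

We write $X\lesssim Y$ if $X\le b^{c'}Y$ for an absolute constant $c'$ that does not depend on $c$. Since $b\ge5$, this notation also absorbs numerical factors. Throughout this subsection, $\alpha\in[0,\alpha_0]$ and $K\in\mathcal S_\alpha(b)$.

The first lemma expands the cost matrix around $K$.

*Lemma 3:* If $\|U\|\le b^{-3}$, then $K+U\in\mathcal S_\alpha(2b)$. On this ball, the map $U\mapsto P_+:=P_\alpha(K+U)$ has Lipschitz constant $\lesssim1$. Moreover, $P_+=P+Z+Y$, where

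$$Z:=\mathcal R(U^TE+E^TU)$$

and, with $F_+:=F-BU$,

$$Y=\int_0^\infty e^{F_+^Tt}\Big[\big(U^T-(P_+-P)B\big)U-U^TB^TZ\Big]e^{Ft}dt. \tag{7}$$

In particular, $\|Y\|\lesssim\|U\|^2$.

*Proof:* See Appendix A. ∎

The direction (4) turns out to approximate $EM$, where

$$M:=\frac1n\int_0^\infty\Big(\mathrm{tr}(e^{Ft})\,e^{Ft}+e^{2Ft}\Big)dt. \tag{8}$$

Since $|\mathrm{tr}\,e^{Ft}|\le n$, Lemma 1(ii) gives $\|M\|\lesssim1$. In general $M$ is not symmetric, and $EM$ is not the gradient of $\mathrm{tr}\,P$. By Lemma 3, a step $-\eta EM$ changes $P$ to first order by $-\eta W$, where

$$W:=\mathcal R(M^TE^TE+E^TEM).$$

The next lemma is the core of the analysis.

*Lemma 4:* Let $D:=P-P^\star_\alpha$, $\gamma:=\|D\|$, and $\mu:=10^{-5}b^{-5}$. Then $\|E\|\lesssim\sqrt\gamma$, $W\succeq0$, and

$$W\succeq\mu\Big(D-\frac\gamma2I\Big). \tag{9}$$

*Proof:* See Appendix B. ∎

The last lemma bounds the estimation error in the spectral norm.

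*Lemma 5:* If $c$ is sufficiently large, then with probability at least $1-\zeta/(\ell T)$,

$$\|G-EM\|\lesssim h.$$

*Proof:* See Appendix C. ∎

### C. Proof of Theorem 1

We first analyze one policy update. Suppose that $K\in\mathcal S_\alpha$ and $\|D\|\le\Gamma$ for some $\Gamma\in[\epsilon,4p]$. Then $\|P\|\le p+\Gamma\le b$, so Lemmas 3–5 apply.

Let $\Xi:=G-EM$. Since $h=\epsilon\eta^2$, on the event of Lemma 5 and for large $c$ we have

$$\|\Xi\|\le\eta\epsilon\le\eta\sqrt\Gamma.$$

By Lemma 4, the step $U=-\eta G$ satisfies $\|U\|\lesssim\eta\sqrt\Gamma$. Thus $\|U\|\le b^{-3}$ for large $c$. Lemma 3 shows that $K+U\in\mathcal S_\alpha$ and that its gap matrix is

$$D_+=D-\eta W-\eta\,\mathcal R(\Xi^TE+E^T\Xi)+Y.$$

The last two terms have total norm at most $b^{c_1}\eta^2\Gamma$, for an absolute constant $c_1$ independent of $c$. Using (9), we get

$$0\preceq D_+\preceq(1-\eta\mu)D+\Big(\frac{\eta\mu}2+b^{c_1}\eta^2\Big)\Gamma I.$$

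Take $c$ large enough that also $\eta\le\mu/(2+2b^{c_1})$. Then

$$\|D_+\|\le(1-\eta^2)\Gamma. \tag{10}$$

Now suppose that an iteration of the outer loop starts with $K\in\mathcal S_\alpha(2p)$. This is true for the first iteration by Assumption 2. After Step 3, Lemma 2 gives $\|D\|\le\|P\|\le4p$. Applying (10) repeatedly shows that after $k$ policy updates,

$$\|D\|\le\max\{\epsilon,\ 4p(1-\eta^2)^k\}.$$

For $k=T$ the right-hand side equals $\epsilon$. Hence $\|P\|\le p+\epsilon\le2p$, and the induction continues. Iteration $\ell$ has $\alpha=0$, which gives stability and (5).

Each of the $\ell T$ policy updates uses fresh samples. Conditionally on the success of all earlier updates, it fails with probability at most $\zeta/(\ell T)$. The overall failure probability is therefore at most $\zeta$. Each update uses $2mN$ simulations, which gives (6). Finally, $\bar J$ takes at most $n^2/h^4+2$ values. ∎

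## V. An Example and a Lower Bound

For $V\in\mathbb R^{n\times m}$ with $V^TV=I$, consider

$$A=2VV^T-I,\qquad B=V,\qquad Q=I,\qquad R=I. \tag{11}$$

The system has $m$ unstable modes, which span the range of $V$. Its Riccati solution is

$$P^\star=(1+\sqrt2)VV^T+\tfrac12(I-VV^T).$$

Theorem 1 applies with $p=3$, $\alpha_0=2$, and $K_0=0$. For fixed $\epsilon$ and $\zeta$, Algorithm 1 performs 60 iterations and $O(mn\log^2(2m))$ simulations. By Lemma 1(i), a successful run returns a gain with $\|K\|\le11$. For the same initialization, the bound of [1, Th. 1] on the number of iterations alone exceeds $1000n^3$.

No method can do substantially better on this family.

*Theorem 2:* Consider any randomized adaptive algorithm that performs at most $S$ simulations and receives $L$ bits from each. It may choose the gains, the initial states, $\alpha$, and $\tau$ freely. Suppose that, for every system (11), it returns with probability at least $1/2$ a stabilizing gain with $\|K\|\le\kappa$. Then

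$$SL\ \ge\ \frac{mn}{5\kappa^2}-1.$$

*Proof:* We have $(A-BK)V=V(I-KV)$. Hence $I-KV$ is Hurwitz whenever $K$ is stabilizing, and in that case $\mathrm{tr}(KV)>m$.

Let $H$ be an $n\times m$ standard Gaussian matrix, and take $V:=H(H^TH)^{-1/2}$. By rotational invariance, $V$ is independent of $H^TH$ and $\mathbb E[H\mid V]=\bar\sigma V$. Here $\bar\sigma=\mathbb E\sigma$, and $\sigma$ is a uniformly chosen singular value of $H$. We have $\mathbb E\sigma^2=n$ and $\mathbb E\sigma^4=n(n+m+1)\le3n^2$. Hölder's inequality then gives

$$\bar\sigma^2\ge(\mathbb E\sigma^2)^3/\mathbb E\sigma^4\ge n/3.$$

Fix $K$ with $\|K\|\le\kappa$. By Jensen's inequality,

$$\mathbb E\,e^{t\bar\sigma\,\mathrm{tr}(KV)}\le\mathbb E\,e^{t\,\mathrm{tr}(KH)}\le e^{t^2m\kappa^2/2}.$$

The Chernoff bound shows that $K$ is stabilizing with probability at most $e^{-mn/(6\kappa^2)}$.

Now condition on the randomness of the algorithm, including any random initial states. This randomness is independent of $V$. The output is then one of at most $2^{SL}$ fixed gains. A union bound gives $2^{SL}e^{-mn/(6\kappa^2)}\ge1/2$, and the claim follows from $6\log2<5$. ∎

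With $\kappa=11$ and $L=O(\log n)$, as in Algorithm 1, the number of simulations must be at least of order $mn/\log n$. Some restriction on the output gain is needed for such a statement. For $m=1$ and any vector $k$ with $k^TV\ne0$, one of the two gains $\pm tk^T$ stabilizes (11) when $t$ is large enough.

## VI. Concluding Remarks

For systems with bounded $p$, a one-point policy gradient method finds a stabilizing gain with a number of simulations proportional, up to logarithms, to the number of entries of that gain. This is optimal up to logarithms for bounded gains and costs reported with $O(\log n)$ bits.

The result has two limitations. First, the polynomial in $p/\epsilon$ has a large degree and the parameters in Theorem 1 are conservative, so we claim optimality only in $m$ and $n$. Second, the method must see each initial state before choosing the gain, and the initial distribution must be rotationally invariant after whitening. It remains open to find the best dependence on $p$ and to treat arbitrary initial distributions.

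## Appendix A: Proof of Lemma 3

Expanding and using (3), we obtain the familiar value difference identity

$$F_+^TP+PF_++Q+(K+U)^T(K+U)=U^TE+E^TU+U^TU. \tag{12}$$

By Lemma 1(i), the right-hand side has norm at most $9b\|U\|\le1/2$. As in the proof of Lemma 2, it follows that $F_+$ is Hurwitz and $P_+\preceq2P$.

Let $\Pi:=P_+-P$. Subtracting (12) from the Lyapunov equation for $P_+$ gives

$$F_+^T\Pi+\Pi F_++U^TE+E^TU+U^TU=0. \tag{13}$$

Lemma 1 with $a=2b$ yields $\|\Pi\|\lesssim\|U\|$. Identity (13) holds for any two gains in the ball, and both lie in $\mathcal S_\alpha(2b)$. This proves the Lipschitz bound.

Equation (13) and the definition of $Z$ can be written as

$$F_+^T\Pi+\Pi F=-(U^TE+E^TU)-U^TU+\Pi BU,$$

$$F_+^TZ+ZF=-(U^TE+E^TU)-U^TB^TZ.$$

Their difference is a Sylvester equation for $Y=\Pi-Z$, whose solution is (7). Since $\|\Pi\|,\|Z\|\lesssim\|U\|$, Lemma 1(ii) gives $\|Y\|\lesssim\|U\|^2$. ∎

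## Appendix B: Proof of Lemma 4

Let $\Delta:=K-K^\star_\alpha$ and $F_\star:=F+B\Delta$. Applying (13) at the optimal gain, where $E=0$, gives

$$F^TD+DF+\Delta^T\Delta=0.$$

Thus $\|\Delta\|^2\le2\|F\|\gamma\le8b\gamma$. Also $E=\Delta-B^TD$ and $\gamma\le b$. Therefore

$$\|\Delta\|\le3\sqrt{b\gamma},\qquad\|E\|\le4\sqrt{b\gamma},\qquad F^TD+DF_\star+E^T\Delta=0. \tag{14}$$

Fix a unit vector $z$. For $t\ge0$ define

$$f(t):=Ee^{Ft}z,\qquad f_\star(t):=\Delta e^{F_\star t}z.$$

Extend both functions by zero to $t<0$, denote their Fourier transforms by $\hat f$ and $\hat f_\star$, and set

$$\mathcal I:=\frac1{2\pi}\int_{|\omega|\le64b}\|\hat f(\omega)\|^2d\omega.$$

We bound $z^TDz$ from above, and $z^TWz$ from below, in terms of $\mathcal I$.

*Upper bound on $D$.* The Sylvester equation in (14) and Parseval's identity give

$$z^TDz=\int_0^\infty f^Tf_\star\,dt=\frac1{2\pi}\int_{\mathbb R}\hat f^*\hat f_\star\,d\omega.$$

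Since $K^\star_\alpha\in\mathcal S_\alpha(b)$, Lemma 1 applies to both $F$ and $F_\star$. For $|\omega|\ge64b$, it yields $\|\hat f\|\le2\|E\|/|\omega|$ and $\|\hat f_\star\|\le2\|\Delta\|/|\omega|$. These frequencies contribute at most

$$\frac1\pi\int_{64b}^\infty\frac{48b\gamma}{\omega^2}\,d\omega\le\frac\gamma4.$$

By Lemma 1(iii), $\int\|f_\star\|^2dt\le b\|\Delta\|^2\le9b^2\gamma$. By the Cauchy–Schwarz inequality, the remaining frequencies contribute at most $3b\sqrt{\gamma\mathcal I}\le\gamma/4+9b^2\mathcal I$. Hence

$$z^TDz\le\gamma/2+9b^2\mathcal I. \tag{15}$$

*Lower bound on $W$.* Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $F$, and let $\varphi(t):=\mathrm{tr}\,e^{Ft}=\sum_ke^{\lambda_kt}$. By (8),

$$EMe^{Ft}z=\frac1n\int_0^\infty\Big(\varphi(t')+\frac12\Big)f(t+t')\,dt'.$$

Substituting this into $z^TWz=2\int_0^\infty f(t)^TEMe^{Ft}z\,dt$ and symmetrizing gives

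$$n\,z^TWz=\int_0^\infty\!\!\int_0^\infty\varphi(|t-t'|)f(t)^Tf(t')\,dt\,dt'+\frac12\Big\|\int_0^\infty f\,dt\Big\|^2.$$

By Lemma 1, the Fourier transform of $\varphi(|t|)$ satisfies

$$\sum_{k=1}^n\frac{-2\,\mathrm{Re}\,\lambda_k}{|\mathrm j\omega-\lambda_k|^2}\ \ge\ \frac n{b(|\omega|+4b)^2}\ >\ 0.$$

Parseval's identity now yields

$$z^TWz\ge\frac{\mathcal I}{68^2b^3}\ge0.$$

Combining this with (15) and $9\cdot68^2<10^5$ proves (9). ∎

## Appendix C: Proof of Lemma 5

Let $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ be the subexponential and sub-Gaussian norms, and let $C$ denote absolute constants. We use the following standard facts [17, Chs. 2, 4, 5].

(a) For a standard Gaussian $w$ and symmetric $S$, we have $\|w^TSw-\mathrm{tr}\,S\|_{\psi_1}\le C\|S\|_F$.

(b) For any random variables, $\|XX'\|_{\psi_1}\le\|X\|_{\psi_2}\|X'\|_{\psi_2}$.

(c) If $s$ is uniform on the unit sphere of $\mathbb R^n$ and $\phi$ is $\Lambda$-Lipschitz, then $\|\phi(s)-\mathbb E\phi(s)\|_{\psi_2}\le C\Lambda/\sqrt n$.

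(d) For independent $X_k$, we have $\|\sum_k(X_k-\mathbb EX_k)\|_{\psi_2}^2\le C\sum_k\|X_k\|_{\psi_2}^2$.

(e) The norm of an $m\times n$ matrix is at most twice the maximum of its bilinear form over a fixed set of at most $9^{m+n}$ pairs of unit vectors.

Consider a probe of input $i$. Write $v=\rho s$, where $\rho:=\|v\|$. Then $s$ is uniform on the unit sphere, and $\rho,s,w$ are independent. Let $U_i:=he_is^T$, and use Lemma 3 to write

$$P_i:=P_\alpha(K+U_i)=P+Z_i+Y_i.$$

The exact infinite-horizon cost of the probe is

$$q_i:=\tfrac12(v+w)^TP_i(v+w).$$

*Step 1: The mean.* Since $P_i$ depends only on $s$,

$$\mathbb E[q_iw^T]=\mathbb E[v^TP_i]=\chi\,\mathbb E[s^TP_i].$$

We have $\mathbb E[s^TP]=0$. Using $\mathbb E[ss^T]=I/n$, we also have

$$\mathbb E[s^TZ_i]=h\int_0^\infty\mathbb E\Big[(s^Te^{Ft}s)\,e_i^TEe^{Ft}+e_i^TEe^{Ft}ss^Te^{Ft}\Big]dt=h\,e_i^TEM.$$

Hence the matrix $G_0:=(h\chi)^{-1}\sum_ie_i\,\mathbb E[q_iw^T]$ satisfies

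$$G_0=EM+\frac1h\sum_{i=1}^me_i\,\mathbb E[s^TY_i]. \tag{16}$$

*Step 2: The remainder.* Bounding the rows in (16) separately would lose a factor $\sqrt m$. Instead, for a family $\mathbf X=(X_i)_{i\le m}$ of random matrices, define the seminorm

$$[\mathbf X]:=\sup_{\|z\|=1}\Big(\sum_{i=1}^m\mathbb E\|X_iz\|^2\Big)^{1/2}.$$

Multiplying each $X_i$ on the left by a random matrix of norm at most $a$ increases $[\mathbf X]$ by a factor of at most $a$. The same is true for multiplication on the right by a common deterministic matrix of norm at most $a$. Direct computation gives

$$[(U_i)]=h\sqrt{m/n}\le h,\qquad[(U_i^T)]=h.$$

The integral defining $Z_i$, Lemma 1(ii), and the triangle inequality then give $[(Z_i)]\lesssim h$.

In (7), each term of the integrand ends in $U_ie^{Ft}$ or $Z_ie^{Ft}$, and $e^{Ft}$ is deterministic. The factor to the left of it has norm $\lesssim h$. Thus $[(Y_i)]\lesssim h^2$. For a unit vector $z$, we have $|\mathbb E[s^TY_iz]|^2\le\mathbb E\|Y_iz\|^2$. Therefore (16) implies

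$$\|G_0-EM\|\le[(Y_i)]/h\lesssim h. \tag{17}$$

*Step 3: Fluctuations of the cost.* The conditional mean is

$$\mathbb E[2q_i\mid s]=n\,s^TP_is+\mathrm{tr}\,P_i.$$

By Lemma 3, it is a function of $s$ with Lipschitz constant $\lesssim n$. By (c), its deviation from its mean has $\psi_2$ norm $\lesssim\sqrt n$. Next,

$$2q_i-\mathbb E[2q_i\mid s]=(\rho^2-n)\,s^TP_is+2\rho\,s^TP_iw+(w^TP_iw-\mathrm{tr}\,P_i).$$

Condition on $s$ and use $\|P_i\|\le2b$. By (a) and (b), each of the three terms has $\psi_1$ norm $\lesssim\sqrt n$, uniformly in $s$. Consequently, for an independent copy $q_i'$ of $q_i$, there is $\Lambda\lesssim1$ such that

$$\mathbb P(|q_i-q_i'|>t)\le2e^{-t/(\Lambda\sqrt n)}. \tag{18}$$

*Step 4: Truncation, rounding, and clipping.* By Lemma 1(iv) and the choice of $\tau$, stopping the simulation changes the cost by at most $2bh^2\|x_0\|^2/n$. Rounding changes it by at most $h^2$. Capping changes it by at most $h^2q_i^2/n^2\le4b^2h^2\|x_0\|^4/n^2$. Hence $\mathbb E(\bar J-q_i)^2\lesssim h^4$.

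For large $c$ we have $r:=1/(\Lambda h)\ge1$. Integrating (18) gives

$$\mathbb E\big(|q_i-q_i'|-\beta\big)_+^2\le4\Lambda^2n(2m)^{-r}\le4\Lambda^2\,\frac nm\,2^{-r}\lesssim\frac{nh^4}m,$$

where the last step uses $2^{-r}\le Cr^{-4}$. Clipping is 1-Lipschitz and $m\le n$. Therefore the error

$$d_i:=\mathrm{clip}_\beta(\bar J-\bar J')-(q_i-q_i')$$

satisfies $\mathbb Ed_i^2\lesssim nh^4/m$.

The baseline $q_i'$ is independent of $w$, so row $i$ of $\mathbb EG-G_0$ equals $\mathbb E[d_iw^T]/(h\chi)$. Since $\mathbb E[ww^T]=I$, we have $\|\mathbb E[d_iw^T]\|^2\le\mathbb Ed_i^2$. Summing over the rows gives

$$\|\mathbb EG-G_0\|_F\lesssim h. \tag{19}$$

*Step 5: Concentration.* Fix unit vectors $y\in\mathbb R^m$ and $z\in\mathbb R^n$. By (4), $y^TGz$ is a sum of independent terms. The term with index $(i,k)$ has absolute value at most $\beta|y_i||w_{ik}^Tz|/(h\chi N)$. By (d),

$$\|y^T(G-\mathbb EG)z\|_{\psi_2}\le\frac{C\beta}{h\chi\sqrt N}.$$

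By (e) and a union bound, with probability at least $1-\zeta/(\ell T)$,

$$\|G-\mathbb EG\|\le\frac{C\beta}{h\chi}\sqrt{\frac{n+\log(\ell T/\zeta)}N}\le2Ch.$$

Together with (17) and (19), this proves the lemma. ∎

## Appendix D: Proof of Corollary 1

We verify the discrete-time versions of the ingredients above. Absorb the factor $e^{-\alpha}$ into $A$ and $B$, and set $F:=A-BK$. Then $P=Q+K^TK+F^TPF$. Define

$$E:=K-B^TPF,\qquad H:=I+B^TPB.$$

In $\mathcal R$ and $M$, replace $e^{Ft}$ by $F^t$ and the integrals by sums over $t\ge0$. Initially $\|F\|\le1/2$ and $Q\preceq P^\star$, so $\|P\|\le2p$.

*Lemmas 1 and 2.* If $\|P\|\le a$, then $P\succeq I$ and $F^TPF\preceq(1-1/a)P$. It follows that $\|K\|^2\le a$, $\|E\|\le\sqrt a+pa$, and $\|F^t\|^2\le ae^{-t/a}$. Parts (iii) and (iv) of Lemma 1 hold unchanged. In Lemma 2, we have $e^{2\tilde\alpha}-1\le1/(4p)$. This gives $P-e^{2\tilde\alpha}F^TPF\succeq(Q+K^TK)/2$, as required.

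*Lemma 3.* The right-hand side of (12) becomes $U^TE+E^TU+U^THU$. Its norm is again at most $1/2$ for $\|U\|\le b^{-3}$. Stability and the Lipschitz bound follow as before, and (7) becomes

$$Y=\sum_{t\ge0}(F_+^T)^t\Big[\big(U^TH-F_+^T(P_+-P)B\big)U-U^TB^TZF\Big]F^t. \tag{20}$$

*Lemma 4.* Let $H_\star:=I+B^TP^\star_\alpha B$. Then $D=F^TDF+\Delta^TH_\star\Delta$ and $E=H_\star\Delta-B^TDF$. Hence

$$\|\Delta\|^2\le\gamma,\qquad\|E\|\lesssim\sqrt\gamma,\qquad D=F^TDF_\star+E^T\Delta.$$

For a unit vector $z$, let $f_t:=EF^tz$ and $\mathcal I:=\sum_t\|f_t\|^2$. The Cauchy–Schwarz inequality gives

$$z^TDz\le\sqrt{b\gamma\mathcal I}\le\gamma/2+b\mathcal I/2.$$

By Parseval's identity, the trace term of $M$ contributes to $z^TWz$ the amount

$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac2n\sum_{k=1}^n\mathrm{Re}\,\frac1{1-\lambda_ke^{\mathrm j\omega}}\;\|\hat f(\omega)\|^2d\omega\ \ge\ \mathcal I,$$

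because $\mathrm{Re}\,(1-\xi)^{-1}\ge1/2$ for $|\xi|<1$. The other term of $M$ contributes

$$\frac2n\sum_{t,k\ge0}f_t^Tf_{t+2k}=\frac1n\Big(\mathcal I+\Big\|\sum_{t\text{ even}}f_t\Big\|^2+\Big\|\sum_{t\text{ odd}}f_t\Big\|^2\Big)\ge0.$$

Thus $z^TWz\ge\mathcal I$, which proves $W\succeq0$ and (9).

*Lemma 5.* Each term in (20) ends in $U$ or $Z$ followed by a deterministic power of $F$, and the factor to its left has norm $\lesssim\|U\|$. This is the only property of (7) used in Appendix C. That proof therefore applies with sums in place of integrals.

The argument of Section IV-C now gives the corollary. ∎

## References

[1] I. K. Ozaslan, H. Mohammadi, and M. R. Jovanović, "Computing stabilizing feedback gains via a model-free policy gradient method," *IEEE Control Syst. Lett.*, 2022, doi: 10.1109/LCSYS.2022.3188180.

[2] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *Proc. Int. Conf. Mach. Learn.*, 2018, pp. 1467–1476.

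[3] D. Malik, A. Pananjady, K. Bhatia, K. Khamaru, P. L. Bartlett, and M. J. Wainwright, "Derivative-free methods for policy optimization: Guarantees for linear quadratic systems," *J. Mach. Learn. Res.*, vol. 21, no. 21, pp. 1–51, 2020.

[4] H. Mohammadi, A. Zare, M. Soltanolkotabi, and M. R. Jovanović, "Convergence and sample complexity of gradient methods for the model-free linear–quadratic regulator problem," *IEEE Trans. Autom. Control*, vol. 67, no. 5, pp. 2435–2450, 2022.

[5] H. Feng and J. Lavaei, "Escaping locally optimal decentralized control polices via damping," in *Proc. Amer. Control Conf.*, 2020, pp. 50–57.

[6] A. Lamperski, "Computing stabilizing linear controllers via policy iteration," in *Proc. IEEE Conf. Decis. Control*, 2020, pp. 1902–1907.

[7] J. C. Perdomo, J. Umenberger, and M. Simchowitz, "Stabilizing dynamical systems via policy gradient methods," in *Proc. Adv. Neural Inf. Process. Syst.*, vol. 34, 2021, pp. 29274–29286.

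[8] F. Zhao, X. Fu, and K. You, "Convergence and sample complexity of policy gradient methods for stabilizing linear systems," 2022, *arXiv:2205.14335*.

[9] L. F. Toso, L. Ye, and J. Anderson, "Learning stabilizing policies via an unstable subspace representation," 2025, *arXiv:2505.01348*.

[10] A. Zhang, M. Chi, X. Wang, and L. Ye, "Model-free output feedback stabilization via policy gradient methods," 2026, *arXiv:2601.19284*.

[11] X. Zhang and G. Jia, "Computing stabilizing feedback gains for stochastic linear systems via policy iteration method," 2025, *arXiv:2508.05214*.

[12] A. Vemula, W. Sun, and J. A. Bagnell, "Contrasting exploration in parameter and action space: A zeroth-order optimization perspective," in *Proc. Int. Conf. Artif. Intell. Statist.*, 2019.

[13] A. Neshaei Moghaddam, A. Olshevsky, and B. Gharesifard, "Sample complexity of the linear quadratic regulator: A reinforcement learning lens," 2024, *arXiv:2404.10851*.

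[14] D. L. Kleinman, "On an iterative technique for Riccati equation computations," *IEEE Trans. Autom. Control*, vol. 13, no. 1, pp. 114–115, 1968.

[15] J. Bu, A. Mesbahi, and M. Mesbahi, "Policy gradient-based algorithms for continuous-time linear quadratic control," 2020, *arXiv:2006.09178*.

[16] M. F. Hutchinson, "A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines," *Commun. Statist. Simul. Comput.*, vol. 18, no. 3, pp. 1059–1076, 1989.

[17] R. Vershynin, *High-Dimensional Probability: An Introduction With Applications in Data Science*. Cambridge, U.K.: Cambridge Univ. Press, 2018.
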